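# Dual-port grid-forming control of linearized hybrid AC/DC power systems: a short stability proof and the sharp outage threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we revisit the stability theorem of Subotić and Groß for linearized hybrid ac/dc power systems with power-balancing dual-port grid-forming control. The theorem assumes equal dc voltage droop gains within each dc subgrid, a network that stays connected and retains a stabilizing device, and the success of a node removal test. It asserts asymptotic stability after the loss of up to $\mu_{\mathcal N}$ nodes and $\mu_{\mathcal E}$ edges. Our proof consists of one energy identity for an eigenvector and one row of a Laplacian eigenvalue equation. It gives the original statement whenever $\mu_{\mathcal N}=0$ or $\mu_{\mathcal E}=0$, and whenever the test succeeds without relying on its earlier removals. Outside these cases the original statement can fail: we give a counterexample for every pair $\mu_{\mathcal N},\mu_{\mathcal E}\ge1$. The same proof covers all security levels once the threshold $\max\{\mu_{\mathcal N},\mu_{\mathcal E}\}$ in the test is replaced by $\mu_{\mathcal N}+\mu_{\mathcal E}$, and no smaller threshold suffices in general.

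## I. Introduction

Power systems increasingly join ac and dc networks through converters, and many of the connected devices provide no damping of their own. Examples are synchronous condensers and renewable sources at their maximum power point. Subotić and Groß [1] proposed a dual-port grid-forming (GFM) control, in which a converter sets its ac frequency from both its ac power and its dc voltage. Their main result [1, Thm. 1] certifies asymptotic stability of the linearized system, also after outages, by a graph test that does not use line parameters or control gains.

The proof in [1] has four parts. It constructs a LaSalle function, proves a rank lemma by inductive row and column elimination, and identifies the largest invariant set from derivatives of up to third order, with separate cases for different types of subgrid. It then applies a cascade theorem. We know of no other proof. The later work [2] studies a different dual-port control law. The frequency-domain conditions of [3] require strictly positive damping at every bus at nonzero frequencies, which excludes the undamped machines of [1].

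Outside power systems, the closest work is that of Koerts, Bürger, van der Schaft, and De Persis [4], [5] on mass-spring-damper networks with undamped nodes. Starting from LaSalle's principle, they characterize convergence by an observability condition. They also show that it suffices for the damped nodes to form a zero forcing set in the sense of [6]. Their model has no converters, dc edges, or source dynamics. Zero forcing under node and edge failures is studied in [7], [8].

We make two contributions. First, we give a short proof. After a rescaling, all devices obey the same equation. A single identity then shows that, under the connectivity and gain assumptions above, asymptotic stability can fail only through an oscillation confined to undamped machines. The graph test excludes such an oscillation by inspection of one row of the ac Laplacian. The only outside fact needed is that a linear system is asymptotically stable if and only if all its eigenvalues have negative real part.

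The identity is the energy balance of [1], evaluated on an eigenvector in the manner of the Hautus test [9]. The row argument is the standard zero forcing step [5], [6]. The simplification comes from observing that *every* converter, with or without a source or losses, is at rest in such an oscillation. This removes the rank lemma and the distinction between types of subgrid.

Second, we determine how many outages the test tolerates. As printed, [1, Thm. 1] is false when both $\mu_{\mathcal N}$ and $\mu_{\mathcal E}$ are positive, so it cannot be proved verbatim in that range. We prove it as printed for all other security levels. For the remaining levels we prove it with the smallest threshold that is valid in general, and with the original threshold under a stricter reading of the test.

Sections II–IV recall the model and rescale it. Section V contains the conditions, the theorem and its proof, and the counterexample. Section VI concludes, and the Appendix proves the one proposition on which the theorem rests. Statement numbers for [1] refer to its arXiv version.

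### Notation

We write $x^*$ for the conjugate transpose of $x$. The support of a vector is the set of indices of its nonzero entries. Vectors and matrices indexed by nodes are padded with zeros at nodes where a quantity is not defined.

## II. Power system model

The model in this section and the next is that of [1], with load deviations set to zero.

### A. Network topology and power flow

The network is a connected, simple, undirected graph $\mathcal G_N$. Each node is a machine, a converter, or a dc bus. An ac edge joins two nodes that are machines or converters, and a dc edge joins two nodes that are converters or dc buses. The *ac subgrids* are the connected components formed by the machines, converters, and ac edges. The *dc subgrids* are defined likewise from the converters, dc buses, and dc edges.

Let $B$ be an oriented incidence matrix of the ac edges, and let $W$ be the diagonal matrix of their susceptances $b_{lj}>0$. Let $L=BWB^{\mathsf T}$, and let $L_{\rm dc}$ be the Laplacian of the dc edges weighted by their positive conductances. For angles $\theta$ and dc voltages $v$, the power injections are

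$$P_{\rm ac}=L\theta,\qquad P_{\rm dc}=L_{\rm dc}v. \tag{1}$$

### B. Device models

A machine obeys

$$\dot\theta_l=\omega_l,\qquad M_l\dot\omega_l=-D_l\omega_l+P_l-P_{{\rm ac},l}, \tag{2}$$

and a converter or dc bus obeys

$$C_l\dot v_l=-G_lv_l+P_l-P_{{\rm ac},l}-P_{{\rm dc},l}. \tag{3}$$

Here $M_l,C_l>0$ and $D_l,G_l\ge0$, and $P_{{\rm ac},l}=0$ at a dc bus. If node $l$ has no power source, then $P_l=0$. Otherwise,

$$T_l\dot P_l=-P_l-k_{{\rm g},l}\,\omega_l\qquad\text{or}\qquad T_l\dot P_l=-P_l-k_{{\rm g},l}\,v_l, \tag{4}$$

at a machine or at any other node, respectively, with $T_l>0$ and $k_{{\rm g},l}\ge0$.

A node is *stabilizing* if $D_l>0$, $G_l>0$, or it has a source with $k_{{\rm g},l}>0$. A machine that is not stabilizing is *undamped*.

## III. Dual-port GFM control

Every converter uses the control law

$$\dot\theta_l=-m_{p,l}P_{{\rm ac},l}+k_{\theta,l}v_l,\qquad m_{p,l},\,k_{\theta,l}>0. \tag{5}$$

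**Condition 1 (Consistent droop).** Converters in the same dc subgrid have the same gain $k_{\theta,l}$.

## IV. Overall power system model

Assume Condition 1. For a converter or dc bus $l$, let $\kappa_l$ be the common gain of its dc subgrid, or $1$ if that subgrid has no converter. We put all nodes on the same footing by defining

$$(u_l,J_l,d_l,\gamma_l)=\begin{cases}(\omega_l,\;M_l,\;D_l,\;k_{{\rm g},l})&\text{at a machine},\\ (\kappa_lv_l,\;C_l/\kappa_l,\;G_l/\kappa_l,\;k_{{\rm g},l}/\kappa_l)&\text{otherwise},\end{cases}$$

with $\gamma_l=0$ if there is no source. Node $l$ is stabilizing exactly when $d_l+\gamma_l>0$.

The two ends of a dc edge have the same $\kappa_l$. Hence $P_{\rm dc}=\Lambda u$, where $\Lambda$ is again a Laplacian of the dc edges with positive weights. Let $J=\operatorname{diag}(J_l)$ and $\Delta=\operatorname{diag}(d_l)$. Let $R$ be diagonal, with entry $m_{p,l}$ at converters and $0$ elsewhere. In the angle differences $\eta=B^{\mathsf T}\theta$, equations (1)–(5) become

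$$\begin{aligned}\dot\eta&=B^{\mathsf T}(u-Rp),\qquad p:=BW\eta,\\ J\dot u&=-(\Delta+\Lambda)u+P-p,\\ T_l\dot P_l&=-P_l-\gamma_lu_l\qquad\text{at each node with a source.}\end{aligned} \tag{6}$$

This is system (9) of [1] up to a diagonal change of coordinates.

By its definition, $\eta$ ranges over the invariant subspace $\operatorname{im}B^{\mathsf T}$, and stability refers to this state space. If arbitrary edge vectors were allowed, every ac cycle would produce spurious equilibria with $BW\eta=0$.

## V. Stability analysis

### A. $N-\mu$ stability conditions

Fix a security level $(\mu_{\mathcal N},\mu_{\mathcal E})$ of nonnegative integers, and let $\mu_{\max}=\max\{\mu_{\mathcal N},\mu_{\mathcal E}\}$. An *admissible outage* deletes $n_{\mathcal N}\le\mu_{\mathcal N}$ nodes, together with their sources and edges, and $n_{\mathcal E}\le\mu_{\mathcal E}$ further edges. The remaining system again has the form (6). The following hypotheses are those of [1].

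**Assumption 1 (Connectivity).** The graph $\mathcal G_N$ and its ac subgrids stay connected under every admissible outage.

**Assumption 2 (Stabilizing devices).** Some ac or dc subgrid contains more than $\mu_{\mathcal N}$ stabilizing nodes.

**Definition 1 (Node partition).** The nodes of ac subgrid $i$ are partitioned in one of two ways:

1. $\mathcal D^i$ consists of the stabilizing nodes, $\mathcal C^i$ of the undamped machines, and $\mathcal F^i$ of the other converters.
2. $\mathcal D^i$ consists of the converters, $\mathcal C^i$ of the machines, and $\mathcal F^i=\emptyset$.

In [1], the first is used if the number of machines exceeds the number of converters by more than $\mu_{\mathcal N}$. The second is used if the number of converters exceeds the number of machines by at least $\mu_{\mathcal N}$. We allow either choice in any subgrid, since we only need that all its undamped machines lie in $\mathcal C^i$.

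**Definition 2 (Reduced graph).** The graph $\bar{\mathcal G}^i_0$ is ac subgrid $i$ without the edges inside $\mathcal C^i$ and the edges inside $\mathcal D^i$.

**Algorithm 1 (Node removal with threshold $r$).** Start from $\bar{\mathcal G}^i_0$. While the current graph has a node $j\in\mathcal C^i$ and $r+1$ nodes of $\mathcal D^i$ whose only neighbor is $j$, record these as the *witnesses* of $j$ and remove $j$. The run *succeeds* if it removes all of $\mathcal C^i$.

The algorithm is run on the network before the outage, and [1] takes $r=\mu_{\max}$. We call a run *static* if each witness already has a single neighbor in $\bar{\mathcal G}^i_0$. The pseudocode of [1] might also be read as discarding only the edges from $j$ to its witnesses, while its other edges are still counted. Under that stricter reading every run is static, so our results cover both readings.

The only edges at a witness that are missing from the current graph lead to $\mathcal D^i$ or to removed nodes. This gives the one property of the algorithm that we use.

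> **(W)** If $l$ is a witness of $j$ in subgrid $i$, every other ac neighbor of $l$ lies in $\mathcal D^i$ or was removed before $j$. In a static run, it lies in $\mathcal D^i$.

### B. Asymptotic stability of hybrid ac/dc power systems

We first identify the only obstruction to asymptotic stability.

**Proposition 1 (Undamped oscillations).** *Consider a system of the form (6) whose graph is connected and has a stabilizing node. It fails to be asymptotically stable if and only if there are $\lambda>0$ and a real vector $z\ne0$, supported on undamped machines, such that*

$$Lz=\lambda Jz. \tag{7}$$

The proof is in the Appendix. The main result follows directly.

**Theorem 1 (Stability after outages).** *Let Condition 1 and Assumptions 1 and 2 hold, and let Algorithm 1 with threshold $r$ succeed in every ac subgrid. After an admissible outage, the system is asymptotically stable with respect to the origin if either*

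1. *$n_{\mathcal N}+n_{\mathcal E}\le r$, or*
2. *the runs are static and $n_{\mathcal N}+n_{\mathcal E}\le 2r+1$.*

*Proof.* By Assumptions 1 and 2, Proposition 1 applies to the system after the outage. Suppose that this system is not asymptotically stable, and let $\mathcal Z$ be the support of a vector $z$ as in (7). Then $\mathcal Z$ consists of surviving nodes of the sets $\mathcal C^i$, and it meets no $\mathcal D^i$.

Call a witness $l$ of $j$ *intact* if both $l$ and the edge $(l,j)$ survive. For such a witness $z_l=0$, so row $l$ of (7) reads $\sum_k b_{lk}z_k=0$, summed over the remaining ac neighbors of $l$. A single nonzero term cannot sum to zero. Therefore

$$\text{an intact witness of a node of }\mathcal Z\text{ has a second ac neighbor in }\mathcal Z. \tag{8}$$

In case 1, take an ac subgrid that meets $\mathcal Z$, and let $j$ be the first node of $\mathcal Z$ removed by the algorithm there. Since $j$ survives, each deleted node or edge spoils at most one of its $r+1$ witnesses. So one witness is intact. By (W) and the choice of $j$, it has no second ac neighbor in $\mathcal Z$, which contradicts (8).

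In case 2, summing the rows of (7) gives $\sum_lJ_lz_l=0$, so $\mathcal Z$ contains at least two nodes. As the runs are static, these two nodes have $2r+2$ distinct witnesses, and each deletion spoils at most one. An intact witness remains, and again (W) contradicts (8). ∎

**Corollary 1 ($N-\mu$ stability).** *Let Condition 1 and Assumptions 1 and 2 hold, and let Algorithm 1 with threshold $r$ succeed in every ac subgrid. The system is asymptotically stable after every admissible outage in each of the following cases:*

1. *$r=\mu_{\max}$, and $\mu_{\mathcal N}=0$ or $\mu_{\mathcal E}=0$;*
2. *$r=\mu_{\max}$, and the runs are static;*
3. *$r=\mu_{\mathcal N}+\mu_{\mathcal E}$.*

*Proof.* In cases 1 and 3 we have $n_{\mathcal N}+n_{\mathcal E}\le r$. In case 2 we have $n_{\mathcal N}+n_{\mathcal E}\le2r$. ∎

Cases 1 and 2 are [1, Thm. 1] with its original threshold. For any security level, Theorem 1 also shows that this threshold covers every admissible outage of at most $\mu_{\max}$ elements in total, and in particular every outage of nodes only or of edges only. Example 1 below shows that this count cannot be raised in general.

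Proposition 1 also extends the topology-independent result [1, Cor. 2], which permits no undamped machine.

**Corollary 2 (Topology-independent condition).** *Let Condition 1 and Assumptions 1 and 2 hold. If each ac subgrid contains at most one undamped machine, the system is asymptotically stable after every admissible outage.*

*Proof.* Summing the rows of (7) over the surviving nodes of one ac subgrid gives $\sum_lJ_lz_l=0$. At most one term can be nonzero, so $z=0$. Now apply Proposition 1. ∎

### C. Illustrative examples

The first example shows that the threshold in Corollary 1.3 is sharp. It uses the same mechanism as [1, Ex. 1]: two undamped machines swing against each other, and the effects cancel at their common neighbors.

**Example 1 (Mixed outages).** Fix a security level and an integer $r$ with $0\le r<\mu_{\mathcal N}+\mu_{\mathcal E}$, and put $q=\mu_{\mathcal N}+2\mu_{\mathcal E}+1$. Take two undamped machines, numbered $1$ and $2$, with $M_1=M_2=1$. Add disjoint sets $X$ and $Y$ of converters with $|X|=r+1$, $|Y|=q$, and $G_l=1$. There are no dc edges, and the ac edges, all of unit susceptance, join

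- every two converters,
- machine $1$ to every node of $X\cup Y$,
- machine $2$ to every node of $Y$.

We check the hypotheses. Condition 1 is vacuous, and Assumption 2 holds because all converters are stabilizing. Each node of $Y$ is adjacent to all other nodes. An admissible outage deletes, or deletes an edge at, at most $\mu_{\mathcal N}+2\mu_{\mathcal E}<q$ nodes of $Y$, apart from the edges that disappear with deleted nodes. Some node of $Y$ therefore stays adjacent to all other surviving nodes, and Assumption 1 holds.

There are at least $\mu_{\mathcal N}+2$ converters, so [1] uses the second partition. Algorithm 1 with threshold $r$ removes machine $1$ with witnesses $X$. It then removes machine $2$ with witnesses from $Y$, and so it succeeds.

Now choose $n_{\mathcal N}\le\mu_{\mathcal N}$ and $n_{\mathcal E}\le\mu_{\mathcal E}$ with $n_{\mathcal N}+n_{\mathcal E}=r+1$. Delete $n_{\mathcal N}$ nodes of $X$, and delete the edges from the other $n_{\mathcal E}$ nodes of $X$ to machine $1$. Both machines now have exactly the neighbors $Y$. The vector with $z_1=1$, $z_2=-1$, and all other entries zero satisfies $Lz=qJz$. Thus

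$$\theta_1(t)=-\theta_2(t)=\cos(\sqrt q\,t),$$

with all converter angles and voltages equal to zero, is a solution that does not decay.

If $\mu_{\mathcal N},\mu_{\mathcal E}\ge1$, we may take $r=\mu_{\max}$. All hypotheses of [1, Thm. 1] then hold, but its conclusion fails. The rank claim of [1, Lemma 1] fails with it, because after the outage the two machine columns of $L$ agree in all converter rows.

**Example 2 (Two-area system).** In the case study of [1, Sec. VI], each of the two ac subgrids contains one machine, and the network is connected and has stabilizing sources. Under Condition 1, Corollary 2 with $\mu_{\mathcal N}=\mu_{\mathcal E}=0$ gives asymptotic stability of the linear model without running Algorithm 1.

## VI. Conclusion and outlook

We considered the linear model of [1] with consistent droop gains, a connected network, and a stabilizing device. In this setting, asymptotic stability is equivalent to the absence of an oscillation confined to undamped machines. The $N-\mu$ theorem then follows from one row of (7). It holds with the threshold $\mu_{\mathcal N}+\mu_{\mathcal E}$, which cannot be lowered in general, and with the original threshold when only one kind of element can fail or the runs are static. Since (7) is an eigenvalue problem for a mass-spring network, the finer coloring conditions of [5] are natural candidates for less conservative outage tests.

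## Appendix

*Proof of Proposition 1.* Suppose that (6) is not asymptotically stable. Then it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$ and a complex eigenvector $(\eta,u,P)\ne0$, where $\eta=B^{\mathsf T}\theta$ for some $\theta$. The source equations give $P_l=-\gamma_lu_l/(1+sT_l)$. Eliminating $P$ leaves

$$s\eta=B^{\mathsf T}(u-Rp),\qquad (sJ+H+\Lambda)u=-p. \tag{9}$$

Here $H$ is diagonal with entries $h_l=d_l+\gamma_l/(1+sT_l)$, the fraction being omitted where there is no source. Since $\operatorname{Re}(1+sT_l)>0$, we have $\operatorname{Re}h_l>0$ at stabilizing nodes. At all other nodes $h_l=0$.

Multiply the first equation of (9) by $\eta^*W$ and the second by $u^*$. Add them and take real parts. The terms $p^*u$ and $-u^*p$ cancel, and we obtain

$$(\operatorname{Re}s)\,(\eta^*W\eta+u^*Ju)+p^*Rp+u^*\Lambda u+\sum_l(\operatorname{Re}h_l)\,|u_l|^2=0. \tag{10}$$

Every term is nonnegative, so every term is zero. Hence $p$ vanishes at converters, $u$ takes equal values at the ends of each dc edge, and $u$ vanishes at stabilizing nodes. In particular $Rp=\Lambda u=Hu=0$, and (9) reduces to

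$$s\eta=B^{\mathsf T}u,\qquad sJu=-p. \tag{11}$$

If $p=0$, then $\eta^*W\eta=\theta^*p=0$, so $\eta=0$ and $B^{\mathsf T}u=0$. Then $u$ takes equal values at the ends of every edge, ac or dc. The graph is connected and $u$ vanishes at a stabilizing node, so $u=0$ and therefore $P=0$. This contradicts $(\eta,u,P)\ne0$.

Thus $p\ne0$, and (11) gives $s\ne0$ and $u=-J^{-1}p/s\ne0$. The vector $p$ vanishes at converters, and also at dc buses because the corresponding rows of $B$ are zero. So $u$ vanishes at these nodes as well as at the stabilizing ones. That is, $u$ is supported on undamped machines. By (11),

$$Lu=BWB^{\mathsf T}u=sp=-s^2Ju.$$

The number $\lambda=-s^2=u^*Lu/u^*Ju$ is nonnegative and nonzero. The real or the imaginary part of $u$ is the required vector $z$.

Conversely, given $z$ and $\lambda$ as in (7), set $\theta=z\cos(\sqrt\lambda\,t)$, $\eta=B^{\mathsf T}\theta$, $u=\dot\theta$, and $P=0$. Both $u$ and $p=\lambda J\theta$ are supported on undamped machines. Hence $Rp=\Delta u=\Lambda u=0$ and $\gamma_lu_l=0$ for all $l$, while $J\dot u=-p$. This is a solution of (6) that does not tend to zero. ∎
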